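# Farkas's Lemma in Matrix Unknowns: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix the rational coefficients of a system of linear inequalities, let the unknowns be symmetric matrices, and impose each inequality on its own subspace. We classify the complexity of deciding whether the system can be solved to within every positive tolerance: (1) if the cone of scalar Farkas multipliers is a direct sum of rays and four-sided three-dimensional cones, the problem is solvable in polynomial time; (2) for every other coefficient matrix, this problem and exact consistency are both polynomially equivalent to general semidefinite feasibility. Applications are given to inequalities on the whole space and to matrix best approximation.

## 1. INTRODUCTION

Wolkowicz [12] studied Farkas's lemma over cones and sought an explicit solution of a matrix problem with semidefiniteness constraints on three subspaces. This raises a general question. Which systems of such constraints have an efficiently testable Farkas condition, and which already contain all of semidefinite programming?

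We answer this for every fixed matrix of rational scalar coefficients (Theorem 2.1). Either the condition reduces to multipliers of order two and can be tested in polynomial time, or testing it is equivalent to general semidefinite feasibility, for which no polynomial time algorithm is known. The case is determined by a polyhedral cone attached to the scalar system. The constraints in [12] are of the first kind, and one more semidefiniteness constraint makes them of the second kind.

## 2. PRELIMINARIES

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices. We write psd, nsd and pd for positive semidefinite, negative semidefinite and positive definite. Range and null space are denoted by $\mathcal R$ and $\mathcal N$.

Fix a rational $m\times k$ matrix $M$ and consider the system

$$
\text{(S)}\qquad \sum_{j=1}^k M_{ij}X_j-B_i\ \text{ is psd on } L_i,\qquad i=1,\dots,m,
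$$

in the unknowns $X_j\in\mathcal S^n$. The input consists of $n$, rational matrices $B_i\in\mathcal S^n$, and rational bases of subspaces $L_i\subset\mathbb R^n$. Let $\Pi_i$ be the orthogonal projection on $L_i^\perp$.

We call (S) *asymptotically consistent* if, for every $\varepsilon>0$, it is consistent with $B_i-\varepsilon I$ in place of $B_i$. A *multiplier* is a tuple of psd matrices $Y_i$ with $\mathcal R(Y_i)\subset L_i$ and $\sum_iM_{ij}Y_i=0$ for all $j$. The following form of Farkas's lemma is standard.

**LEMMA 2.1.** *The system* (S) *is asymptotically consistent if and only if $\sum_i\operatorname{tr}B_iY_i\le0$ for every multiplier.*

*Proof.* The tuples $(B_i)$ for which (S) is consistent form a convex cone with $(-I,\dots,-I)$ in its interior. Asymptotic consistency is therefore membership in the closure of this cone. The functionals that are nonpositive on the cone are exactly the multipliers. ∎

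The *Farkas cone* of $M$ is

$$K=\{y\in\mathbb R^m: y\ge0,\ M^ty=0\}.$$

A *square* is a pointed three-dimensional cone with four extreme rays. A cone is *tame* if it is a direct sum of rays and squares, the empty sum included. The word is borrowed from the theory of subspace configurations (see [4]).

*Semidefinite feasibility* (SDF) asks whether $F_0+\sum x_iF_i$ is psd for some real $x$, given rational symmetric matrices $F_i$. Reductions are polynomial time many-one reductions in the bit model. A problem is *SDF-complete* if it reduces to SDF and SDF reduces to it.

**THEOREM 2.1.** *Fix a rational matrix $M$ with Farkas cone $K$.*

(a) *If $K$ is tame, asymptotic consistency of* (S) *is decidable in polynomial time.*

(b) *If $K$ is not tame, both asymptotic consistency and consistency of* (S) *are SDF-complete.*

The closest earlier results concern the structure of operator systems. Fritz, Netzer and Thom [3, Theorem 4.7] proved that the smallest and largest operator systems over a polyhedral cone agree only for simplicial cones. We use their method of descending through facets and vertex figures. Netzer [7] obtained subhomogeneous operator systems from direct sums of rays and squares, and suggested that these are the only polyhedral examples. Kavruk [6] found a threshold between $(2,2)$ and $(2,3)$ Riesz interpolation in $C^*$-algebras. The main new assertion here is (b).

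We use three known facts.

* **(F1)** SDF and its complement reduce to each other [9].
* **(F2)** First-order sentences over $\mathbb R$ with a fixed number of variables and densely encoded integer polynomials are decidable in polynomial time [1, Chapter 11].
* **(F3)** There is a polynomial $p$ with the following property. Suppose an existential formula of length $s$, with integer polynomials of degree at most two and one free variable, defines an interval. Then every finite nonzero endpoint $t$ satisfies $2^{-2^{p(s)}}<|t|<2^{2^{p(s)}}$. This follows from the coefficient bounds for quantifier elimination [1, Chapter 14]; see [8] for semidefinite programs.

We also use *Finsler's lemma*: if $C$ is psd and $A$ is pd on $\mathcal N(C)$, then $A+\lambda C$ is pd for all large $\lambda$. When $A$ and $C$ both annihilate a subspace, we apply it on the quotient.

Now let $K$ be any pointed rational polyhedral cone, with span $W$ and rational facet functionals $\ell_1,\ell_2,\dots$. Any three of these are independent. For a face $F$, let $K/F$ be the image of $K$ in $W/\operatorname{span}F$.

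A *form* on a space $U$ is a symmetric bilinear map $Y:U\times U\to W$. Put $Y_i=\ell_i\circ Y$. The form is *positive* if every $Y_i$ is psd, that is, if $Y(u,u)\in K$ for all $u$. Given subspaces $N_i\subset U$, it is *admissible* if $Y_i(N_i,U)=0$ for all $i$. Any $N_i$ that we do not specify is $\{0\}$.

If $\dim K=3$ and $y,y'$ span nonadjacent extreme rays, we can number and scale the facet functionals so that

$$\ell_1+\ell_2=\ell_3+\ell_4,\tag{2.1}$$

where $\ell_1,\ell_3$ vanish at $y$ and $\ell_2,\ell_4$ vanish at $y'$. Indeed, a nonzero functional vanishing at both rays takes both signs on $K$. It can therefore be written as $\ell_1-\ell_3$ and as $\ell_4-\ell_2$.

## 3. A FARKAS LEMMA FOR TAME CONES

For a single square without subspaces, the following argument is that of Wolf, Perez-Garcia and Fernandez [11].

**THEOREM 3.1.** *If the Farkas cone of $M$ is tame, the following are equivalent:*

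(i) (S) *is asymptotically consistent;*

(ii) *whenever $R_1,\dots,R_m$ are psd $2\times2$ matrices with $\sum_iM_{ij}R_i=0$ for all $j$, the matrix $\sum R_i\otimes B_i$ is nsd on $\mathcal N(\sum R_i\otimes\Pi_i)$.*

*Proof.* If $z$ lists the rows of a $2\times n$ matrix $T$, then $z^t(R\otimes B)z=\operatorname{tr}BT^tRT$. Thus (ii) is the condition of Lemma 2.1 for multipliers of the type $Y_i=T^tR_iT$.

Every multiplier is a positive form, and hence a sum of forms spanning extreme rays of the cone of positive forms. The summands are again multipliers. It suffices to show that an extreme form $Y$ factors through a space of dimension at most two.

Such a form takes its values in one summand of $K$. If that summand is a ray, $Y$ has rank one. If it is a square, use (2.1), factor out the null space of $Y_1+Y_2=Y_3+Y_4$, and normalize this matrix to $I$. Then $Y_1$ and $Y_3$ can be varied independently between $0$ and $I$. By extremality they are orthogonal projections.

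Two orthogonal projections have a common invariant subspace of dimension one or two (see [5]). This subspace and its orthogonal complement split $Y$ into positive forms, so the complement is zero. ∎

*Proof of Theorem* 2.1(a). By Finsler's lemma, (ii) says that for all such $(R_i)$ and all $\varepsilon>0$ there is a $\mu$ for which

$$\varepsilon I+\sum R_i\otimes(\mu\Pi_i-B_i)$$

is pd. The leading principal minors of this matrix have degree at most $4n$ in $3m+2$ variables. Since $m$ is fixed, interpolation computes them in polynomial time. Now apply (F2). ∎

## 4. UNIVERSAL CONES

An *orthogonality system* is a list of pairs $(u_e,v_e)$, $e=1,\dots,h$, of rational vectors which together span $\mathbb R^\nu$. Its solution space is

$$\mathcal O=\{D\in\mathcal S^\nu:u_e^tDv_e=0,\ e=1,\dots,h\}.$$

Call $K$ *universal* if, from any orthogonality system, one can construct in polynomial time a space $U$, rational subspaces $N_i$, and rational linear maps $Y\mapsto D(Y)\in\mathcal S^\nu$ and $Y\mapsto\pi(Y)\in\mathbb R$ with the following properties.

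**(U1)** There are linear maps $\Phi_i$, taking psd matrices to psd matrices, such that every admissible form satisfies

$$D(Y)\in\mathcal O,\qquad D(Y)+\pi(Y)I=\sum\Phi_i(Y_i).$$

**(U2)** For every pd $D\in\mathcal O$ and every $\eta>0$, some positive admissible form has $D(Y)=D$ and $\pi(Y)<\eta$.

**LEMMA 4.1.** *If a facet of $K$, or the quotient of $K$ by an extreme ray, is universal, then so is $K$.*

*Proof.* For the facet $\ell_0=0$, add the subspace $N_0=U$. The admissible forms are then those of the facet.

For the ray spanned by $w$, keep the subspaces $N_i$ belonging to the facets through $w$, and compose $D$ and $\pi$ with the quotient map. To obtain (U2), lift the form linearly to $W$ and add $\lambda(u^tv)w$. For large $\lambda$ this makes the remaining $Y_i$ pd. ∎

Our three constructions share two ingredients. First, suppose (2.1) holds on a three-dimensional space. For $\theta>0$, define a form $R^\theta$ on the plane with basis $a,b$ by its quadratic values at $\sigma a+\tau b$:

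$$
R_1^\theta=\theta(1+\theta)\tau^2,\quad R_2^\theta=(1+\theta)\sigma^2,\quad
R_3^\theta=\theta(\sigma-\tau)^2,\quad R_4^\theta=(\sigma+\theta\tau)^2. \tag{4.1}
$$

These satisfy $R_1^\theta+R_2^\theta=R_3^\theta+R_4^\theta$. Their null spaces are spanned by $a$, $b$, $a+b$ and $\theta a-b$, respectively. Similar families appear in [2, 3].

Second, the equations

$$\theta_s\alpha_{rs}-\beta_{rs}=E_{rs}\qquad\text{for all }r,s\tag{4.2}$$

have a solution in *symmetric* matrices $\alpha,\beta$ if and only if $E_{rs}=E_{sr}$ whenever $\theta_r=\theta_s$. This is seen by pairing the equations $(r,s)$ and $(s,r)$.

In the next two lemmas, $\theta_1,\dots,\theta_h$ are distinct and positive, $r$ runs over the pairs $(e,1),(e,2)$, and $\theta_r=\theta_e$. We set

$$(x_r,z_r)=(u_e,0)\ \text{ if }r=(e,1),\qquad (x_r,z_r)=(0,v_e)\ \text{ if }r=(e,2).$$

**LEMMA 4.2.** *Let $\dim K=4$, and let $\ell_0$ define a square facet $F$. Suppose that its four neighbors satisfy*

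$$\ell_1+\ell_2-\ell_3-\ell_4=\gamma\ell_0,\qquad\gamma\ne0,$$

*and that all remaining facet functionals are positive on $F\setminus\{0\}$. Then $K$ is universal.*

*Proof.* Take $\theta_e=e$. Let $U$ have the basis $\{a_r,b_r\}$, and put $c_r=a_r+b_r$ and $d_r=\theta_ra_r-b_r$. Let $N_1,N_2,N_3,N_4$ be spanned by the $a_r$, $b_r$, $c_r$, $d_r$, respectively. Define a surjection $T:U\to\mathbb R^\nu$ by $Tc_r=x_r$ and $Td_r=z_r$, and put $N_0=\mathcal N(T)$.

For an admissible form, $Y_0=T^tDT$ with a unique $D=D(Y)$. The forms $Y_2$ and $Y_1$ are specified by symmetric matrices

$$\alpha_{rs}=Y_2(a_r,a_s),\qquad\beta_{rs}=Y_1(b_r,b_s).\tag{4.3}$$

The form $Y_1+Y_2-\gamma Y_0$ splits as $Y_3+Y_4$, with $Y_i$ annihilating $N_i$, exactly when it vanishes on all pairs $(c_r,d_s)$. This is (4.2) with $E_{rs}=\gamma x_r^tDz_s$. Hence $D$ comes from an admissible form if and only if $D\in\mathcal O$. This gives (U1) with $\pi=0$.

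If $D\in\mathcal O$ is pd, take such a form and add $\lambda R$, where $R=\bigoplus_rR^{\theta_r}$ has values in $\operatorname{span}F$. We have $R_0=0$ and $\mathcal N(R_i)=N_i$ for $1\le i\le4$, and the remaining $R_i$ are pd. For large $\lambda$, every $Y_i+\lambda R_i$ is psd with null space exactly $N_i$. ∎

**LEMMA 4.3.** *Every three-dimensional $K$ with at least five facets is universal.*

*Proof.* Choose nonadjacent rays $y,y'$ and arrange (2.1). Let $\ell_5$ be another facet functional and put $\Gamma=\mathcal N(\ell_5)$. For $i=1,2$, let $g_i$ span $\Gamma\cap\mathcal N(\ell_i)$. The four numbers $\ell_3(g_i),\ell_4(g_i)$ are nonzero, since any three facet functionals are independent. Thus

$$\delta(\theta)=\ell_3(g_1)\ell_4(g_2)+\theta\,\ell_4(g_1)\ell_3(g_2)$$

is nonzero for small $\theta$. For the same reason, the functional

$$\omega=\ell_4(g_1)\ell_4(g_2)\,\ell_3+\ell_3(g_1)\ell_3(g_2)\,\ell_4$$

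does not vanish identically on $\Gamma$.

Substitute $\tau=\tau'/\sqrt\theta$ in (4.1). As $\theta\to0$, the form tends to $\sigma^2y+\tau'^2y'$, with $y,y'$ suitably scaled. Hence $R_i^\theta$ is pd for $i\ge5$ and small $\theta$. Fix a rational $\bar\theta$ so that this and $\delta(\theta)\neq0$ hold on $(0,\bar\theta]$, and take $\theta_e=\bar\theta/e$.

Let $U=\mathbb R^\nu\oplus\operatorname{span}\{a_r,b_r\}$, and put

$$c_r=a_r+b_r+x_r,\qquad d_r=\theta_ra_r-b_r+z_r.$$

Let $N_1,\dots,N_4$ be spanned by the $a_r,b_r,c_r,d_r$, respectively, and let $N_5=\mathbb R^\nu$. An admissible form restricts to a $\Gamma$-valued form $Y'$ on $\mathbb R^\nu$. We claim that a $\Gamma$-valued $Y'$ has an admissible extension if and only if $\omega\circ Y'\in\mathcal O$.

For $w\in\mathbb R^\nu$, admissibility requires $Y(w,a_r)=pg_1$ and $Y(w,b_r)=p'g_2$, where

$$
\ell_3(g_1)p+\ell_3(g_2)p'=-Y'_3(w,x_r),\qquad
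\theta_r\ell_4(g_1)p-\ell_4(g_2)p'=-Y'_4(w,z_r).
$$

These equations determine $Y$ uniquely on $\mathbb R^\nu\times U$. In particular,

$$\delta(\theta_r)\,p=-\ell_4(g_2)Y'_3(w,x_r)-\ell_3(g_2)Y'_4(w,z_r).\tag{4.4}$$

The forms $Y_1,Y_2$ are now specified by the symmetric matrices (4.3). The vectors $c_r,d_r$ are a basis of a complement of $\mathbb R^\nu$. So $Y_3,Y_4$ can be completed exactly when $Y_1+Y_2$ vanishes on all pairs $(c_r,d_s)$. Using (2.1) and $Y_3(c_r,z_s)=Y_4(x_r,d_s)=0$, we find that this is (4.2) with

$$-E_{rs}=Y_4(a_r+b_r,z_s)+Y_3(x_r,\theta_sa_s-b_s).$$

Let $r=(e,1)$ and $s=(e,2)$. Since $z_r=x_s=0$, we have $E_{sr}=0$ and

$$Y_4(b_r,v_e)=\theta_eY_4(a_r,v_e),\qquad Y_3(u_e,b_s)=-Y_3(u_e,a_s).$$

Then (4.4) gives

$$E_{rs}=-(1+\theta_e)\big[Y_4(a_r,v_e)+Y_3(u_e,a_s)\big]
=\frac{1+\theta_e}{\delta(\theta_e)}\,\omega\big(Y'(u_e,v_e)\big).$$

This proves the claim.

Write $Y'=Pg'+Qg''$, where $g',g''$ generate the facet $K\cap\Gamma$. The matrices $P,Q$ are positive multiples of the $Y'_i$ for the two adjacent facets. After scaling $\omega$ and, if necessary, exchanging $g'$ and $g''$, we have $\omega(g')=1$. Put $\kappa=\omega(g'')$ and

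$$D(Y)=P+\kappa Q,\qquad\pi(Y)=|\kappa|\operatorname{tr}Q.$$

Then (U1) holds.

For (U2), take $Q=\eta'I$ and $P=D-\kappa\eta'I$, with $\eta'>0$ small, and extend $Y'$ to an admissible $Y$. For $i\ne5$, the form $Y_i$ is pd on $\mathbb R^\nu$. The form $R=0\oplus\bigoplus_rR^{\theta_r}$ is positive and admissible, with $\mathcal N(R_i)=\mathbb R^\nu+N_i$. By Finsler's lemma on each $U/N_i$, the form $Y+\lambda R$ is positive for large $\lambda$. Its restriction to $\mathbb R^\nu$ is still $Y'$. ∎

**LEMMA 4.4.** *Let $\dim K=4$, and suppose that four facet functionals satisfy* (2.1) *on $W$. Let $w$ span their common null space, and let $\bar K$ be the square they define in $\bar W=W/\mathbb Rw$. Then $K$ is universal in each of the following cases:*

(i) *there are exactly two further facets, $\ell_5(w)=1=-\ell_6(w)$, and $\ell_5+\ell_6$ is positive on $\bar K\setminus\{0\}$;*

(ii) *$w\in K$, and there are at least two further facets.*

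*Proof.* We first choose a functional $f$ on $\bar W$ and rational vectors $\xi,\zeta$ in the plane. In case (i), take $f=\ell_5+\ell_6$, $\xi=\zeta=a$, and $\theta_0=1$.

In case (ii), scale so that $\ell_j(w)=1$ for $j\ge5$. The closed convex cones

$$\Omega_j=\{\bar y\in\bar W:(\ell_i-\ell_j)(\bar y)\ge0\text{ for all }i\ge5\},\qquad j\ge5,$$

cover $\bar W$ and have disjoint interiors. The form $R^\theta$ induces an isomorphism $\mathcal S^2\to\bar W$. Thus $R^\theta(\xi,\xi)$ is interior to some $\Omega_j$ for a dense set of $\xi$. We claim that, for some $\theta$, two different $j$ occur.

Otherwise, for each $\theta$, the image of the psd cone lies in a single $\Omega_j$. In the coordinates $\ell_1,\dots,\ell_4$,

$$R^\theta(a,a)=(0,1+\theta,\theta,1),\qquad \theta^{-1}R^\theta(b,b)=(1+\theta,0,1,\theta).$$

Adding these shows that $(1,1,1,1)$ is interior to every image, so $j$ is independent of $\theta$. Letting $\theta$ tend to $0$ and to $\infty$ gives $\bar K\subset\Omega_j$. Every other $\ell_i$ with $i\ge5$ is then redundant, a contradiction.

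After renumbering and a small perturbation, we obtain rational $\theta_0,\xi,\zeta$ with

$$R^{\theta_0}(\xi,\xi)\in\operatorname{int}\Omega_5,\qquad
R^{\theta_0}(\zeta,\zeta)\in\operatorname{int}\Omega_6,\tag{4.5}$$

and $f(R^{\theta_0}(\xi,\zeta))\ne0$, where $f=\ell_5-\ell_6$.

In both cases take $\theta_e=\theta_0+\rho/e$, where $\rho>0$ is a small rational depending only on $K$. Then $\varphi_e=f(R^{\theta_e}(\xi,\zeta))\ne0$. By repeating pairs, assume that $h$ is a power of two. Let $H$ be a Hadamard matrix of order $h$.

Put $U=\bigoplus_{e=1}^h\mathbb R^2\otimes\mathbb R^\nu$ and $N_i=\bigoplus_e\mathcal N(R_i^{\theta_e})\otimes\mathbb R^\nu$ for $i\le4$. Let $N_5$ and $N_6$ be spanned, respectively, by

$$\hat u_l=\bigoplus_eH_{le}\,\xi\otimes u_l,\qquad
\hat v_l=\bigoplus_eH_{le}\varphi_e^{-1}\zeta\otimes v_l,\qquad l=1,\dots,h.$$

Let $Y$ be admissible, with image $\bar Y$ in $\bar W$. The conditions for $N_1,\dots,N_4$ give (4.2) with $E=0$, where each $\theta_e$ is now repeated $\nu$ times. Hence

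$$\bar Y=\bigoplus_eR^{\theta_e}\otimes P_e,$$

where $(1+\theta_e)P_e$ is the restriction of $Y_2$ to the $e$th copy of $a\otimes\mathbb R^\nu$. Define $D(Y)=\sum P_e$ and $\pi=0$. We have

$$f\big(\bar Y(\hat u_l,\hat v_{l'})\big)=\sum_eH_{le}H_{l'e}\,u_l^tP_ev_{l'}.\tag{4.6}$$

The left side vanishes by admissibility. Taking $l=l'$ proves (U1).

For (U2), take $P_e=D/h$. Then (4.6) vanishes for all $l,l'$, and $Y_1,\dots,Y_4$ are psd. A lift of $\bar Y$ to $W$ is specified by an arbitrary symmetric $Y_5$.

In case (i), $f\circ\bar Y$ is an inner product in which $N_5\perp N_6$. Let $Y_5$ and $Y_6$ be the forms of the orthogonal projections on $N_6$ and on its orthogonal complement. This proves (U2).

In case (ii), $\xi$ and $\zeta$ are independent by (4.5), so $N_5\cap N_6=\{0\}$. Since (4.6) vanishes, there is a symmetric $Y_5$ which is zero on $N_5\times U$ and equals $f\circ\bar Y$ on $N_6\times U$. The resulting $Y$ is admissible. Let

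$$u=\bigoplus_e\xi\otimes p_e\in N_5,\qquad v=\bigoplus_e\varphi_e^{-1}\zeta\otimes p'_e\in N_6,$$

and give $\mathbb R^\nu$ the inner product $D/h$. For $j\ge5$,

$$
\begin{aligned}
Y_j(u+v,u+v)&=(\ell_j-\ell_5)\big(\bar Y(u,u)+2\bar Y(u,v)\big)+(\ell_j-\ell_6)\bar Y(v,v)\\
&=\sum_e\Big[A_j(\theta_e)\|p_e\|^2+2C_j(\theta_e)\langle p_e,p'_e\rangle+A'_j(\theta_e)\|p'_e\|^2\Big].
\end{aligned}
$$

The functions $A_j,A'_j,C_j$ are continuous near $\theta_0$ and do not depend on the orthogonality system. By (4.5), $A_j(\theta_0)>0$ for $j\ne5$ and $A'_j(\theta_0)>0$ for $j\ne6$. Also $\sum_e\langle p_e,p'_e\rangle=f(\bar Y(u,v))=0$, so we may replace $C_j(\theta_e)$ by $C_j(\theta_e)-C_j(\theta_0)$.

Thus, for $\rho$ small, $Y_5$ is pd on $N_6$, $Y_6$ is pd on $N_5$, and $Y_j$ is pd on $N_5\oplus N_6$ for $j\ge7$. Add $\lambda Gw$ to $Y$, where $G$ is a psd scalar form with null space $N_5\oplus N_6$. This preserves $\bar Y$ and admissibility. By Finsler's lemma the result is positive for large $\lambda$. ∎

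## 5. THE DICHOTOMY

Faces and quotients of tame cones are tame. From dimension five on there is a converse. For the standard facts on polytopes used below, see [13].

**LEMMA 5.1.** *If $d=\dim K\ge5$, and all facets of $K$ and all quotients by extreme rays are tame, then $K$ is tame.*

*Proof.* Suppose $K$ has no square face. Then its facets are simplicial. A square face of a quotient by a ray would come from a nonsimplicial four-dimensional face of $K$, so these quotients are simplicial too. A simple and simplicial polytope of dimension at least three is a simplex, so $K$ is tame.

Now let $Q$ be a square face. A square face of a tame cone is a direct summand. Thus each facet $G\supset Q$ has the form $Q\oplus G'$, with $G'\neq\{0\}$. The tame four-dimensional cone $K/G'$ is the direct sum of $G/G'$ and a ray. This ray corresponds to a face $P(G)\supset G'$ of $K$, and

$$W=\operatorname{span}Q\oplus\operatorname{span}P(G),\qquad K\subset Q+\operatorname{span}P(G).\tag{5.1}$$

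For a side $s$ of $Q$, let $G_s$ be the facet other than $G$ containing $s\oplus G'$. If $s,s'$ are opposite sides, then $G_s\cap G_{s'}=P(G)$.

We show that $P(G)=P(H)$ when $G,H\supset Q$ are adjacent facets. Write $G\cap H=Q\oplus Z$, with $Z\subset G'\cap H'$. Passing to $K/Z$, we may assume $d=5$.

The quotient by an extreme ray of $Q$ is tame and four-dimensional, so at most one of its rays lies on four facets. Hence, of two adjacent sides of $Q$, at least one lies on exactly three facets of $K$. It follows that two opposite sides $s,s'$ do. As $G'\not\subset H$ and $H'\not\subset G$, the third facet through $s$ is both $G_s$ and $H_s$. The same holds for $s'$, and so $P(G)=P(H)$.

The adjacency graph of the facets of $K/Q$ is connected. Therefore $P=P(G)$ is independent of $G$. Since $\dim K/Q\ge2$, the cone $K/Q$ is generated by its facets, which are the images of the cones $G'\subset P$. Thus $K\subset\operatorname{span}Q+P$. With (5.1) this gives $K=Q\oplus P$, and the proper face $P$ is tame. ∎

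**THEOREM 5.1.** *Every pointed rational polyhedral cone that is not tame is universal.*

*Proof.* By induction and Lemma 4.1, assume that all facets and all quotients by extreme rays are tame. By Lemma 5.1 the dimension is three or four. Lemma 4.3 covers dimension three.

In dimension four, $K$ is the cone over a 3-polytope whose facets have three or four sides and whose vertices have degree three or four.

Suppose a vertex $w$ has degree four. The facets through it satisfy (2.1). If there were only one further facet, $K$ would be the direct sum of a ray and a square. Hence Lemma 4.4(ii) applies.

Otherwise the polytope is simple. With $f_3$ triangles and $f_4$ quadrilaterals, Euler's formula gives $3f_3+2f_4=12$. It is not a simplex, so it has a quadrilateral facet, and it has at most six facets. Let $\ell_0$ define a square facet $F$ of $K$. Its neighbors can be scaled so that $\ell_1+\ell_2-\ell_3-\ell_4=\gamma\ell_0$. By simplicity, any remaining facet functional is positive on $F\setminus\{0\}$.

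If $\gamma\ne0$, apply Lemma 4.2. If $\gamma=0$, choose $w$ annihilated by $\ell_1,\dots,\ell_4$ with $\ell_0(w)=1$. By simplicity $w\notin K$, so there is a sixth facet functional and it is negative at $w$. Lemma 4.4(i) applies, with $\ell_0$ in the role of $\ell_5$. ∎

It remains to encode SDF by orthogonality systems. The repeated squaring in the next lemma is a familiar device (see [8–10]).

**LEMMA 5.2.** *From an instance of* SDF *one can construct in polynomial time a rational subspace $\mathcal L$ of symmetric matrices which contains a pd matrix if and only if the instance is infeasible.*

*Proof.* By (F3), a feasible instance has a solution with $\|x\|_1\le\Lambda=2^{2^p}$, where $p$ is polynomial in the input length. Separate the compact set $\{F_0+\sum x_iF_i:\|x\|_1\le\Lambda\}$ from the psd cone. This shows that infeasibility is equivalent to the existence of a pd matrix $Z$ with

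$$\operatorname{tr}F_0Z+\Lambda\max_{i\ge1}|\operatorname{tr}F_iZ|<0.$$

Equivalently, there are a pd $Z$ and scalars $s>0$, $r_0,\dots,r_p$ with

$$s>\pm\operatorname{tr}F_iZ\ \ (i\ge1),\qquad r_0>2s,\qquad
\begin{pmatrix}r_{j+1}&r_j\\r_j&s\end{pmatrix}\text{ pd}\ \ (j<p),\qquad-\operatorname{tr}F_0Z>r_p.$$

These conditions form one homogeneous strict linear matrix inequality. ∎

**LEMMA 5.3.** *From a rational subspace $\mathcal L\subset\mathcal S^n$ one can construct in polynomial time an orthogonality system with the following properties. The leading $n\times n$ block of every matrix in $\mathcal O$ lies in $\mathcal L$. Every pd matrix in $\mathcal L$ is the leading block of a pd matrix in $\mathcal O$.*

*Proof.* By polarization, each defining equation of $\mathcal L$ can be written as

$$\sum_sx_s^tDx_s=\sum_sy_s^tDy_s$$

with nonzero rational vectors. Include the trivial equation $\operatorname{tr}D=\operatorname{tr}D$, written with the unit vectors.

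For each equation, adjoin new unit vectors $p_s,q_s$, with sums $p,q$. List the pairs

$$(p_s+x_s,\,p_s-x_s),\qquad(q_s+y_s,\,q_s-y_s),\qquad(p+q,\,p-q),$$

together with $(p_s,p_{s'})$ and $(q_s,q_{s'})$ for $s\ne s'$. The resulting orthogonality relations imply the equation, and the listed vectors span the enlarged space. A pd matrix $D\in\mathcal L$ extends by a direct sum with the positive diagonal entries $x_s^tDx_s$ and $y_s^tDy_s$. ∎

Let $J$ be the set of rows in which some vector of the Farkas cone is positive. Then

$$W=\{y:M^ty=0,\ y_i=0\text{ for }i\notin J\}.$$

By the scalar Farkas lemma, there is an $x$ such that $(Mx)_i$ is zero for $i\in J$ and positive otherwise. Adding $\lambda x_jI$ to $X_j$ shows that

$$\text{(S) is consistent whenever its rows in }J\text{ are consistent.}\tag{5.2}$$

*Proof of Theorem* 2.1(b). Consistency is an instance of SDF. By Lemma 2.1, so is failure of asymptotic consistency. Thus both problems reduce to SDF, the second by (F1).

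Conversely, take $\mathcal L$ from Lemma 5.2. Replacing it by $\{A\oplus2A:A\in\mathcal L\}$, assume $I\notin\mathcal L$. Choose a rational functional $\chi$ with $\chi(\mathcal L)=0$ and $\chi(I)=1$. Apply Lemma 5.3 to $\mathcal L+\mathbb RI$, and then use the universality of $K$. With $D_0(Y)$ the leading block of $D(Y)$, put

$$\psi(Y)=-\chi(D_0(Y))-\pi(Y).$$

Each facet functional of $K$ is a positive multiple of a coordinate. Choose one such row for each facet and let its subspace be the orthogonal complement of the corresponding $N_i$. Use the whole space in the other rows. Identify a form with the $m$-tuple of its coordinates. The multipliers are then exactly the positive admissible forms. Choose rational $B_i$ with $\psi(Y)=\sum\operatorname{tr}B_iY_i$.

Suppose $\mathcal L$ contains a pd matrix $A$. Take $\eta>0$ with $A-\eta I$ pd. Lemma 5.3 and (U2) give a multiplier with $D_0(Y)=A-\eta I$ and $\pi(Y)<\eta$. Then $\psi(Y)>0$, so (S) is not asymptotically consistent.

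Suppose instead that $\mathcal L$ contains no pd matrix. Then some psd $Z$ of trace one is orthogonal to $\mathcal L$, and $\chi=\operatorname{tr}(Z\,\cdot)$ on $\mathcal L+\mathbb RI$. By (U1), there are psd matrices $Z_i$ such that

$$-\psi(Y)=\operatorname{tr}\big[(Z\oplus0)(D(Y)+\pi(Y)I)\big]=\sum\operatorname{tr}Z_iY_i$$

for every admissible form. Hence $(B_i+Z_i)$ is orthogonal to the intersection of the space of $W$-valued forms with the space of tuples satisfying $\mathcal R(Y_i)\subset L_i$. It therefore lies in the sum of their orthogonal complements. For $i\in J$ this reads

$$B_i+Z_i=\sum_jM_{ij}X_j+E_i,$$

where the quadratic form $E_i$ vanishes on $L_i$. By (5.2), (S) is consistent.

Thus a feasible instance of SDF gives a consistent system, and an infeasible instance gives a system that is not even asymptotically consistent. ∎

## 6. INEQUALITIES ON THE WHOLE SPACE

The same classification holds for exact consistency without subspaces, if the reduction may describe its numbers by straight-line arithmetic programs.

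**THEOREM 6.1.** *Fix a rational matrix $M$ with Farkas cone $K$, and restrict* (S) *to $L_1=\dots=L_m=\mathbb R^n$.*

(a) *If $K$ is tame, consistency is decidable in polynomial time.*

(b) *Otherwise, from any instance of* SDF *one can construct in polynomial time straight-line programs for rational matrices $B_i$ such that* (S) *is consistent if and only if the instance is feasible.*

*Proof.* (a): It suffices to show that asymptotic consistency implies consistency. Take $y\in K$ positive on $J$, and sum the relaxed inequalities with weights $y_i$. The unknowns cancel, so the slack matrices in the rows of $J$ stay bounded as $\varepsilon\to0$. Since the range of a linear map is closed, a limit point gives a solution of these rows. Apply (5.2).

(b): Start with the system constructed for Theorem 2.1(b). Replace $B_i$ by $B_i-\varepsilon I-\mu\Pi_i$ and $L_i$ by the whole space. By Finsler's lemma, the original system is asymptotically consistent if and only if, for every $\varepsilon>0$, some $\mu$ makes the new system consistent.

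Consistency is monotone in both parameters. It is expressed by an existential quadratic formula, on writing psd matrices as $CC^t$. By (F3), it suffices to test $\varepsilon=2^{-2^p}$, with $p$ polynomially bounded. This number is defined by $p$ squarings, so a second use of (F3) shows that it suffices to test $\mu=2^{2^{p'}}$, with $p'$ polynomially bounded. Both numbers have short straight-line programs. ∎

## 7. ONE UNKNOWN AND BEST APPROXIMATION

**COROLLARY 7.1.** *Fix $p$ and $q$, and let one unknown matrix have $p$ lower and $q$ upper bounds, each on its own subspace. Asymptotic consistency is decidable in polynomial time if $\min(p,q)\le1$ or $p=q=2$. In all other cases it is SDF-complete.*

*Proof.* The Farkas cone is zero if $pq=0$. Otherwise it is the cone over a product of simplices of dimensions $p-1$ and $q-1$. In the listed cases it is simplicial or a square. In the others it has the cone over a triangular prism as a face. That cone is not tame, since a tame four-dimensional cone has at most five extreme rays. ∎

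The constraints of [12, Section 5] require a matrix to be nsd on one subspace, psd on a second, and zero on a third. Writing the equation as two inequalities gives $p=q=2$. With five subspaces, the approximation problem is already as hard as possible.

**THEOREM 7.1.** *Given a rational symmetric matrix $B$ and five rational subspaces, let $A$ be the symmetric matrix nearest to $B$ in Frobenius norm which is psd on the first two subspaces and nsd on the other three. Deciding whether $A=0$ is SDF-complete.*

*Proof.* The feasible set is a closed convex cone. Thus $A\ne0$ if and only if some feasible $X$ has $\operatorname{tr}BX=1$, which is an instance of SDF.

Conversely, apply Lemmas 5.2 and 5.3, and then Lemma 4.2 with the cone

$$\{y\ge0:y_1+y_2=y_3+y_4+y_0\}.$$

Put $L_i=N_i^\perp$. The proof of Lemma 4.2 shows that $\mathcal L$ contains a pd matrix exactly when some multiplier has $\mathcal R(Y_i)=L_i$ for all five $i$. By separation, this holds exactly when the quadratic form of every feasible $X$ vanishes on all five subspaces.

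Let $P_i$ be the orthogonal projection on $L_i$, and take $B=P_1+P_2-P_3-P_4-P_0$. The last condition says that $\operatorname{tr}BX\le0$ for every feasible $X$, that is, $A=0$. Apply (F1). ∎

**REMARK 7.1.** We have not used the closed formula (5.1) of [12], which needs further hypotheses. Take the two coordinate axes of $\mathbb R^2$, a zero third subspace, and $B=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The formula returns $0$, although $B$ is itself feasible.

## 8. CONCLUDING REMARKS

Theorem 2.1 leaves no intermediate case for the Farkas condition. A polynomial time test for any one cone that is not tame, such as the cone over a rational pentagon, would give one for all semidefinite programs.

Two questions are not settled here. For tame cones and proper subspaces, consistency can be stronger than asymptotic consistency, and our algorithm decides only the latter. Also, the numbers in Theorem 6.1(b) have exponentially many digits. We do not know whether systems without subspaces are SDF-complete in the bit model for every cone that is not tame.
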